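# EMPIRICAL SPECTRAL PROCESSES OF POINT PROCESSES AND THE WHITTLE LIKELIHOOD WITHOUT A FREQUENCY CUT-OFF

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical spectral process of a stationary point process on the whole frequency axis, without a weight function. The point process has summable cumulants of all orders and a stochastic intensity subject to moment and weak dependence conditions. For a totally bounded index class, we prove weak convergence whenever the Fourier transforms of its members, divided by a bounded nonincreasing probability density, form a Donsker class for independent observations. If the transforms have a common compact support and the intensity is bounded away from zero, the Donsker property is also necessary. The underlying maximal inequality yields rates for Whittle estimators that use all frequencies, including the minimax rate for bounded monotone Hawkes kernels on a fixed interval. In an exponential Hawkes model with unknown delay, observed for time $T$, the Whittle estimator has the optimal error $1/T$ if the cut-off frequency is at least of order $T$, but not if it tends to infinity more slowly. If the product density has a positive limit at zero, the cumulative periodogram passes from a Brownian to a Poisson limit at the same frequencies.

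*AMS 2020 subject classifications.* Primary 60F17; secondary 62M15, 60G55, 62G20.

*Key words and phrases.* Point processes, empirical spectral process, Donsker class, Whittle likelihood, Hawkes process.

## 1 Introduction

The empirical spectral process of Dahlhaus (1988) is modelled on the empirical process of independent observations. Eichler (1995) carried it over to stationary point processes, where a new difficulty arises. A point process has no Nyquist frequency and its spectrum is not integrable, so the high frequencies are damped by a weight function. In this paper, we ask which limit theory holds when the weight is removed, and what information the weight discards.

Let $N$ be a stationary point process on $\mathbb R$ with mean intensity $p$, covariance density $q_2$ and spectral density

$$f_2(\lambda)=\frac1{2\pi}\Big\{p+\int_{\mathbb R}e^{-i\lambda u}q_2(u)\,du\Big\}.$$

For a data taper $h$ on $[0,1]$, put $h_T(t)=h(t/T)$, $H_k=\int h^k$ and $\hat p_k=(H_kT)^{-1}\int h_T^k\,dN$. With $d\hat N=dN-\hat p_1dt$, the periodogram is

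$$I_T(\lambda)=\frac1{2\pi H_2T}\Big|\int h_T(t)e^{-i\lambda t}d\hat N(t)\Big|^2 .$$

Eichler (1995) proved a functional central limit theorem for $\sqrt T\int g(I_T-f_2)w\,d\lambda$ with an integrable weight $w$. He assumed that the squared entropy of the class of functions $g$ is integrable and that the $k$-th reduced cumulant measure has mass at most $C^k$. The recent limit theorems of Yang and Guan (2024) and Tang et al. (2026) concern a bounded frequency range. A range must also be chosen in the Whittle likelihood of Hawkes and Adamopoulos (1973). For this method, Tuan (1981) treated smooth parametric models, and Eichler (1995) obtained nonparametric consistency in a weighted norm, without a rate.

Every real even function in $\mathcal L^2(\mathbb R)$ can be written as

$$\hat\phi(\lambda)=2\int_0^\infty\phi(u)\cos(\lambda u)\,du$$

with $\phi\in\mathcal L^2(0,\infty)$. We call $\phi$ its *lag function* and define

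$$A_T(\phi)=\frac2{H_2T}\iint_{s<t}h_T(s)h_T(t)\phi(t-s)\,d\hat N(s)\,d\hat N(t),\qquad A(\phi)=2\int_0^\infty\phi\, q_2\,du .$$

The *unweighted empirical spectral process* is

$$E_T(\phi)=\sqrt T\{A_T(\phi)-A(\phi)\}=\sqrt T\int_{\mathbb R}\hat\phi(\lambda)\Big[I_T(\lambda)-f_2(\lambda)-\frac{\hat p_2-p}{2\pi}\Big]d\lambda .$$

For integrable $\hat\phi$ and continuous $\phi$, the second equality is Fourier inversion. In general, we read the integral as the limit obtained with weights $\exp(-\epsilon\lambda^2)$ as $\epsilon\to0$. The equality then holds almost surely, because the differences between the points of $N$ are almost surely Lebesgue points of $\phi$.

In Section 2, we consider weakly dependent point processes with a stochastic intensity. We bound $E_T$ from above by the empirical process of an independent sample of lags, and from below if the intensity is bounded away from zero. In the latter case, a totally bounded class of lag functions on a fixed interval satisfies the functional central limit theorem exactly when it is an ordinary Donsker class. For unbounded lags, our sufficient condition requires some decay of $\phi$ and differs from the necessary one. The result therefore does not contain Eichler's theorem, which admits rough functions of the frequency.

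In Section 3, we derive rates for the Whittle likelihood with $w\equiv1$. We also show, for the cumulative periodogram and for the estimation of a delay, that the critical frequencies are of order $T$. This corresponds to about $T^2$ Fourier frequencies, whereas a fixed band contains about $T$.

The proofs of the inequalities are given in an appendix. The upper bound rests on the decomposition theorem of Bednorz and Martynek (2022) and Talagrand (2021). Earlier maximal inequalities for point process martingales use entropy conditions [van de Geer (1995), Nishiyama (2000)]. The idea of dominating an adaptively generated sample by an independent one appears in Haghtalab, Roughgarden and Shetty (2021). We carry it out with the predictable mapping argument of Kallenberg (1990).

## 2 Weak convergence of the unweighted process

Let $v$ be a bounded nonincreasing probability density on $(0,\infty)$ with distribution $P_v$. For $\phi$ vanishing where $v$ does, put

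$$\rho_v(\phi)=\Big(\int\phi^2/v\,du\Big)^{1/2}.$$

This is the norm of $\phi/v$ in $\mathcal L^2(P_v)$, and it dominates $\|\phi\|_1$ and a multiple of $\|\phi\|_2$. Unlike $w$, the density $v$ enters only the conditions and not the statistic.

For a class $\mathcal F$, we write $\rho_v(\mathcal F)=\sup_{\mathcal F}\rho_v(\phi)$ and $\|X\|_{\mathcal F}=\sup_{\mathcal F}|X(\phi)|$. To ensure measurability, we suppose that each class has a countable subclass from which every member can be approximated pointwise and in $\rho_v$. Weak convergence in $\ell^\infty(\mathcal F)$ always means convergence to a tight limit. We refer to van der Vaart and Wellner (1996) as VW.

**Assumptions**

(A1) $N$ is simple and stationary with $0<p<\infty$, and its reduced cumulant measures satisfy $\int(1+|u_j|)\,|dC_k'(u_1,\dots,u_{k-1})|<\infty$ for all $k\ge2$ and $j<k$.

(A2) $h$ has bounded variation, vanishes outside $[0,1]$, and $H_1\ne0$.

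(A3) With respect to some filtration $(\mathcal A_t)$, $N$ has a predictable intensity $r(t)$. The pair $(N,r)$ is stationary, $\sup_{0\le t\le1}r(t)$ has moments of all orders, and

$$\operatorname{var}\int b(s)\{r(s+u)-p\}\{dN(s)-p\,ds\}\le CT\tag{2.1}$$

for all $u>0$, $T\ge1$ and Borel functions $b$ with $|b|\le1_{[0,T]}$.

No growth condition is placed on the cumulants. We verify the assumptions for Hawkes processes in Example 3.1. Our main result is the following.

**Theorem 2.1** *Assume (A1)–(A3), and let $\mathcal F$ be totally bounded for $\rho_v$.*

*(a) If $\{\phi/v\mid\phi\in\mathcal F\}$ is a $P_v$-Donsker class, then $E_T$ converges weakly in $\ell^\infty(\mathcal F)$ to a centred Gaussian process.*

*(b) Suppose that $r\ge r_0$ for a constant $r_0>0$. If $E_T$ converges weakly in $\ell^\infty(\mathcal F)$, then for every $R>0$ the restrictions of the functions in $\mathcal F$ to $(0,R]$ form a Donsker class for the uniform distribution.*

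Taking $v$ uniform, we obtain a characterization that depends neither on the point process nor on the taper.

**Corollary 2.2** *Assume (A1)–(A3) and $r\ge r_0>0$. Let $\mathcal F$ be totally bounded in $\mathcal L^2$ and let its members vanish outside $(0,R]$. Then $E_T$ converges weakly in $\ell^\infty(\mathcal F)$ if and only if $\mathcal F$ is a Donsker class for the uniform distribution on $(0,R]$.*

The proof uses two inequalities. Let $U_1,U_2,\dots$ be independent with law $P_v$, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs. For a fixed $\zeta\in(0,1/2)$, define

$$R_n(\mathcal F)=\mathbb E\sup_{\phi\in\mathcal F}\Big|\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\frac{\phi(U_i)}{v(U_i)}\Big|,\qquad \omega_T(\mathcal F)=\rho_v(\mathcal F)+\max_{1\le n\le T}(n/T)^\zeta R_n(\mathcal F).$$

**Theorem 2.3** *Assume (A1)–(A3). For every $\eta>0$ there are a constant $C$ and events $\Omega_T$ of probability at least $1-\eta$ such that, for all $T\ge1$ and all classes $\mathcal F$,*

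$$\mathbb E\{1_{\Omega_T}\|E_T\|_{\mathcal F}\}\le C\,\omega_T(\mathcal F).$$

**Theorem 2.4** *Assume (A1)–(A3) and $r\ge r_0>0$. Let $V_1,V_2,\dots$ be independent and uniform on $(0,R]$. There are constants $C$ and $\tau$ such that, for all $n\geq 1$, $x>0$ and all classes $\mathcal F$,*

$$\mathbb P\Big\{\sup_{\phi\in\mathcal F}\Big|\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\phi(V_i)\Big|>Cx\Big\}\le C\,\mathbb P\{\|E_{\tau n}\|_{\mathcal F}>x\}+C\frac{\rho_v(\mathcal F)^2}{x^2}.$$

Both theorems are proved in the Appendix. The limit process is identified next.

**Theorem 2.5** *Assume (A1)–(A3). On $\{\rho_v<\infty\}$, the finite dimensional distributions of $E_T$ converge to centred normal laws. The limit covariance is the $\rho_v$-continuous bilinear form which, for infinitely differentiable $\phi,\psi$ with compact support in the interior of $\{v>0\}$, equals*

$$\frac{2\pi H_4}{H_2^2}\Big\{\iint\hat\phi(\lambda)\hat\psi(\mu)f_4(\lambda,-\lambda,\mu)\,d\lambda\, d\mu+2\int\hat\phi\,\hat\psi\, f_2^2\,d\lambda\Big\},$$

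*where $f_4$ is the fourth order cumulant spectrum.*

Proof. For such $\phi$, the function $\hat\phi$ decreases rapidly and has integral zero. Hence $E_T(\phi)$ is the weighted process with $w(\lambda)=(1+\lambda^2)^{-1}$ at $g=\hat\phi/w$. Theorem 2.4 of Eichler (1995) gives joint asymptotic normality with this covariance whenever $gw$ is bounded and $\int g^2w<\infty$. As noted there, it needs only the finiteness in (A1). These $\phi$ are $\rho_v$-dense, and Lemma A.1(iii) extends the result to their closure. □

Proof of Theorem 2.1. Let $\mathcal F_\delta=\{\phi-\psi\mid\phi,\psi\in\mathcal F,\ \rho_v(\phi-\psi)<\delta\}$.

(a) The Donsker property implies that each $R_n(\mathcal F_\delta)$ is finite and that $\lim_{\delta\to0}\limsup_nR_n(\mathcal F_\delta)=0$ [VW, Section 2.3]. A fixed $n$ contributes $o(1)$ to the maximum in $\omega_T$, so

$$\limsup_T\omega_T(\mathcal F_\delta)\le\delta+\limsup_nR_n(\mathcal F_\delta).$$

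Theorem 2.3 now gives stochastic equicontinuity, and Theorem 2.5 completes the proof.

(b) By Theorem 2.5, the limit is Gaussian and its intrinsic semimetric is at most $C\rho_v$. Hence $E_T$ is stochastically $\rho_v$-equicontinuous [VW, Example 1.5.10]. Theorem 2.4, applied to $\mathcal F_\delta$, transfers this property to the symmetrized empirical process of the $V_i$. The symmetrization inequality for probabilities [VW, Lemma 2.3.7] transfers it to the empirical process itself. Since $\mathcal F$ is totally bounded, the assertion follows. □

## 3 Application to spectral analysis at high frequencies

We assume (A1)–(A3) throughout this section. Covering and bracketing numbers in $\mathcal L^2$ are denoted by $\mathcal N$ and $\mathcal N_{[\,]}$. If $v$ is uniform on $(0,R]$ and $\mathcal F$ has an envelope of $\mathcal L^2$-norm at most $\sigma$, Theorem 2.14.2 of VW gives

$$\omega_T(\mathcal F)\le C\int_0^\sigma\{1+\log\mathcal N_{[\,]}(\epsilon,\mathcal F)\}^{1/2}d\epsilon.\tag{3.1}$$

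**Example 3.1** Let $N$ be the stationary Hawkes process with

$$r(t)=\mu+\int_{s<t}a(t-s)\,dN(s).$$

Here $\mu>0$, $a\ge0$, $\int a<1$, and $a$ lies below a bounded nonincreasing function with finite first moment. By the cluster representation of Hawkes and Oakes (1974), the integrals in (A1) are bounded by multiples of the moments of the cluster size, which are finite. Minkowski's inequality gives the moments of $\sup_{[0,1]}r$.

The integral in (2.1) is a quadratic form in $dN-p\,ds$ with kernel $b(s)a(s+u-s')$. By the product theorem for cumulants [Brillinger (1981), Theorem 2.3.2], its variance is at most

$$T\|a\|_\infty^2|C_4'|+2T\|a\|_\infty\|a\|_1|C_2'|^2,$$

where $|C_k'|$ denotes total variation. Thus (A1) and (A3) hold, and $r\ge\mu$.

Given the other parts of (A3), inequality (2.1) also holds if $(N,r)$ is absolutely regular with coefficients satisfying $\sum_k\beta(k)^{1/2}<\infty$. Put $\beta=1$ on $(-\infty,0]$, and let $\xi_i$ be the contribution of $s\in(i,i+1]$. For $j-i>u+1$, we have $|\operatorname{cov}(\xi_i,\xi_j)|\le C\beta(j-i-u-1)^{1/2}$. For $0<j-i\le u+1$, we couple $N$ on $(i,i+1]$ with a copy independent of everything after time $j-1$. Since $dN-p\,ds$ is centred, this gives $|\mathbb E\xi_i\xi_j|+|\mathbb E\xi_i|\le C\beta(j-i-2)^{1/2}$. Summation proves (2.1).

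**Example 3.2** Theorem 2.1(a) applies to bounded Vapnik–Červonenkis classes on $(0,R]$, to bounded sets of functions of bounded variation and to Hölder balls with exponent above $1/2$. In particular, the functional limit theorem for the smoothed covariance density extends to histogram kernels, whose Fourier transforms are not integrable.

On the other hand, let $\mathcal F$ consist of the indicators of all unions of at most $k$ dyadic subintervals of $(0,1]$ of length $2^{-k}$, $k\ge1$. Then $\log\mathcal N(\epsilon,\mathcal F)=O(\log^2(1/\epsilon))$. Every sample is covered by such sets of arbitrarily small measure, so $\mathcal F$ is not Donsker. By Corollary 2.2, $E_T$ does not converge if $r\ge r_0>0$. Hence the entropy condition of the weighted theory is not sufficient when $w\equiv1$.

We next consider the cumulative periodogram on a growing range $[0,\Lambda]$, where $\Lambda=\Lambda_T$. Let

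$$G_T(\lambda)=\int_0^\lambda\Big\{I_T-\frac{\hat p_2}{2\pi}\Big\}d\lambda',\qquad G(\lambda)=\int_0^\lambda\Big\{f_2-\frac p{2\pi}\Big\}d\lambda',$$

and let $m_2=q_2+p^2$ be the product density.

**Theorem 3.3** *Suppose that $m_2(u)\to m_0>0$ as $u\downarrow0$.*

*(a) If $\Lambda\to\infty$ and $\Lambda/T\to0$, then $\sqrt{T/\Lambda}\,(G_T-G)(x\Lambda)$ converges weakly in $C[0,1]$ to a Brownian motion with variance $H_4m_0x/(2\pi H_2^2)$.*

*(b) The process $(G_T-G)(xT)$ converges weakly in $C[0,1]$ to*

$$\frac1{\pi H_2}\int_0^1\!\!\int_0^\infty h(y)^2\,\frac{\sin xu}u\,\{\Xi(dy,du)-m_0\,dy\,du\},$$

*where $\Xi$ is a Poisson process with intensity $m_0$.*

*Consequently, $\sup_{0\le\lambda\le\Lambda}|G_T(\lambda)-G(\lambda)|\to0$ in probability if and only if $\Lambda=o(T)$.*

Proof. We treat (b) as the case $\Lambda=T$. We have $\sqrt T(G_T-G)(\lambda)=E_T(\phi_\lambda)$ with $\phi_\lambda(u)=\sin(\lambda u)/(2\pi u)$. The finite dimensional distributions follow from Lemma A.4, applied to linear combinations of the functions $\Lambda^{-1/2}\phi_{x\Lambda}$. In (a), we also use $\int_0^\infty u^{-2}\sin(xu)\sin(yu)\,du=\frac\pi2\min(x,y)$.

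For tightness, first let $X(\lambda)=E_T(\phi_\lambda1_{(1,\infty)})$. By Lemma A.2, $\mathbb EX(\lambda)^4\le C$, and $\mathbb E\{X(\lambda)-X(\lambda')\}^4\le C|\lambda-\lambda'|^2$ for $|\lambda-\lambda'|\le1$. Kolmogorov's continuity theorem bounds the fourth moment of the supremum of $|X|$ over each unit interval. Hence $\sup_{\lambda\le\Lambda}|X(\lambda)|=O_P(\Lambda^{1/4})$, which is negligible.

On $(0,1]$, the increments $\Lambda^{-1/2}(\phi_{x\Lambda}-\phi_{y\Lambda})$ with $|x-y|\le\delta$ are bounded by $\sqrt\Lambda\min\{\delta,2/(\Lambda u)\}$. This function has norm at most $C\sqrt\delta$. The same bound shows that the increments have bracketing numbers $O(\epsilon^{-4})$, uniformly in $\Lambda$. By (3.1) and Theorem 2.3, the modulus of continuity is $O_P(\sqrt{\delta\log(1/\delta)})$, uniformly in $T$.

The last assertion holds because the limit in (b) is nondegenerate for every $x>0$. □

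Treating the periodogram ordinates as independent would give $p^2$ in place of $m_0$ in (a), and would miss (b).

We now turn to the Whittle likelihood. We write the spectral densities of the model as

$$f(\lambda)=\frac{p}{2\pi\{1-\hat c(\lambda)\}},\qquad c\in\mathcal C.$$

By Wiener's lemma, every strictly positive spectral density with integrable $q_2$ has this form with integrable $c$. We suppose that $\rho_v(\mathcal C)<\infty$, that $\hat c<1$ for each $c\in\mathcal C$, and that $f_2$ corresponds to some $c_0\in\mathcal C$.

Let $w$ be even, bounded and integrable. In the criterion $-\int(\log f+I_T/f)w$, we estimate $p$ by $\hat p_2$ and subtract the value at $c=0$. This gives

$$\mathcal L_w(c)=\int_{\mathbb R}\{\log(1-\hat c)+\hat c\}\,w\,d\lambda+\frac{2\pi}{\hat p_2}A_T(c^w),$$

where $c^w$ is the lag function of $\hat cw$. The right side remains finite for $w\equiv1$ and $c^w=c$. We denote it then by $\mathcal L(c)$. It is the almost sure limit of the criteria with weights $\exp(-\epsilon\lambda^2)$.

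With $x=(1-\hat c)/(1-\hat c_0)$ and $\phi=c^w-c_0^w$, Parseval's formula gives in all cases

$$\mathcal L_w(c)-\mathcal L_w(c_0)=-\int(x-1-\log x)\,w\,d\lambda+\frac{2\pi E_T(\phi)}{\hat p_2\sqrt T}+2\pi\Big(\frac1{\hat p_2}-\frac1p\Big)A(\phi).\tag{3.2}$$

The next theorem reduces the rate of convergence to a calculation for independent observations.

**Theorem 3.4** *Let $\mathcal C_\delta=\{c-c_0\mid c\in\mathcal C,\ \|c-c_0\|_2<\delta\}$ and $\delta_T\ge T^{-1/2}$. Suppose that, for some $\zeta\in(0,1/2)$ and some constant $K$,*

$$\omega_T(\mathcal C_\delta)\le K\sqrt T\,\delta_T\,\delta\qquad\text{for all }\delta\ge\delta_T .$$

*If $c_T\in\mathcal C$ satisfies $\mathcal L(c_T)\ge\mathcal L(c_0)-O_P(\delta_T^2)$, then $\|c_T-c_0\|_2=O_P(\delta_T)$.*

Proof. Let $d=\|c_T-c_0\|_2$. Since $x$ and $1-\hat c_0$ are uniformly bounded above, the integral in (3.2) is at least a positive multiple of $d^2$. The last term of (3.2) is $O_P(T^{-1/2})d$. Thus there is $\kappa>0$ such that, for large $J$ and outside an event of small probability, $d\ge2^J\delta_T$ implies $|E_T(c_T-c_0)|\ge\kappa\sqrt Td^2$. By Theorem 2.3 and Markov's inequality, the probability that this happens on $\Omega_T$ with $2^{j-1}\delta_T\le d<2^j\delta_T$ is at most $C2^{-j}$. It remains to sum over $j>J$. □

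For a Hawkes process, $1-\hat c=|1-\tilde a|^2$ with $\tilde a(\lambda)=\int_0^\infty e^{-i\lambda u}a(u)du$. Equivalently,

$$c(u)=a(u)-\int_0^\infty a(y)a(y+u)\,dy.\tag{3.3}$$

**Theorem 3.5** *Let $\mathcal H$ be a class of kernels on $(0,R]$ with $0\le a\le K$ and $\int a\le1-1/K$. Suppose that $\log\mathcal N_{[\,]}(\epsilon,\mathcal H)\le K\epsilon^{-1/s}$ for some $s>1/2$. Let $N$ be a Hawkes process with fixed $\mu$ and kernel $a_0\in\mathcal H$, and let $a_T$ maximize $\mathcal L$ over $\mathcal H$ up to $1/T$. Then, uniformly in $a_0$,*

$$\|a_T-a_0\|_2=O_P(T^{-s/(2s+1)}).$$

*If also $\log\mathcal N(\epsilon,\mathcal H)\ge\epsilon^{-1/s}/K$ for small $\epsilon$, no estimator converges faster uniformly over $\mathcal H$.*

Proof. Take $v$ uniform on $(0,R]$, $\delta_n=n^{-s/(2s+1)}$ and $\zeta=(2s-1)/(4s+2)$. By (3.3), an $\epsilon$-bracket for $a$ yields a $C\epsilon$-bracket for $c$. Lemma 3.4.2 of VW therefore gives

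$$R_n(\mathcal C_\delta)\le C\max(\delta,\delta_n)^{1-1/(2s)}.$$

Since $\delta_n^{1-1/(2s)}=n^{-\zeta}$, we obtain $\omega_T(\mathcal C_\delta)\le C\delta^{1-1/(2s)}\le C\sqrt T\delta_T\delta$ for $\delta\ge\delta_T$. Theorem 3.4 applies. It does so uniformly in $a_0$, because the moment bounds of Example 3.1 are uniform over $\mathcal H$.

The function $\log(1-\tilde a)-\log(1-\tilde a_0)$ is the Fourier transform of a real function in $\mathcal L^2(0,\infty)$. Its norm is thus $\sqrt2$ times the norm of its real part $\frac12\log x$. Hence $\|a-a_0\|_2\le C\|c-c_0\|_2$, which proves the upper bound.

For the lower bound, delete the clusters whose ancestors arrive before time $-T$. This changes the law on $[0,T]$ by $o(1)$ in total variation, uniformly in $a$. The Kullback–Leibler divergence on $[-T,T]$ between two such processes, with intensities $r$ and $r'$, is at most

$$\mu^{-1}\mathbb E\int_{-T}^T(r-r')^2dt\le CT(\|a-a'\|_2^2+\|a-a'\|_1^2).\tag{3.4}$$

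Here we have dominated the process by its stationary version, which has a bounded spectrum. As in Yang and Barron (1999), the two entropy bounds show that some ball of radius $C\epsilon$ contains at least $\exp\{\epsilon^{-1/s}/(2K)\}$ kernels that are $\epsilon$-separated. Fano's lemma, with $\epsilon$ a small multiple of $\delta_T$, completes the proof. □

For nonincreasing kernels we have $s=1$, so the minimax rate $T^{-1/3}$ is attained without a bandwidth or a cut-off. Hölder balls of every order $s>1/2$ are covered as well. For $1/2<s\le1$, Reynaud-Bouret and Schbath (2010) obtained adaptive minimax results by penalized least squares.

Finally, we show that a cut-off can change the rate even in a model with one parameter. Consider the delayed kernel

$$a_\theta(u)=\alpha e^{-\beta(u-\theta)}1\{u>\theta\}$$

with known $0<\alpha<\beta$. The true delay $\theta_0$ is an interior point of a compact interval $\Theta\subset(0,\infty)$. Let $c_\theta$ be given by (3.3), and let $\theta_T$ maximize $\mathcal L_w(c_\theta)$ over $\Theta$ for $w=1_{[-\Lambda,\Lambda]}$. We allow $\Lambda=\infty$, in which case we maximize up to $1/T$.

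**Theorem 3.6** *(a) If $\liminf\Lambda/T>0$, then $T(\theta_T-\theta_0)=O_P(1)$. No estimator has error $o_P(1/T)$ uniformly over $\Theta$.*

*(b) If $\Lambda\to\infty$ and $\Lambda/T\to0$, then $T|\theta_T-\theta_0|\to\infty$ in probability.*

Proof. Put

$$\chi(y)=\frac\alpha{2\pi}\int_{-\Lambda}^\Lambda\frac{e^{i\lambda y}}{\beta+i\lambda}\,d\lambda,$$

and $\chi(y)=\alpha e^{-\beta y}1\{y>0\}$ if $\Lambda=\infty$. The boundedness of the sine integral and integration by parts give, for $y\neq0$ and $\Lambda\ge1$,

$$|\chi(y)|\le C,\qquad|\chi'(y)|\le C\min(\Lambda,|y|^{-1}),\qquad|\chi''(y)|\le C\Lambda\min(\Lambda,|y|^{-1}).\tag{3.5}$$

The integral in (3.3) does not depend on $\theta$. Hence the function $\phi$ in (3.2) is

$$\phi_\theta(u)=\chi(u-\theta)+\chi(-u-\theta)-\chi(u-\theta_0)-\chi(-u-\theta_0).$$

Let $R=1+\max\Theta$, and let dots denote derivatives in $\theta$.

(a) By (3.5), $|\phi_{\theta'}(u)-\phi_\theta(u)|\le C\min(1,\eta/|u-\theta|)$ whenever $|\theta'-\theta|\le\eta$. The bound has norm $O(\sqrt\eta)$. Thus the functions $\phi_\theta1_{(0,R]}$ with $|\theta-\theta_0|<\delta^2$ have an envelope of norm $O(\delta)$ and bracketing numbers $O(1+\delta^2/\epsilon^2)$. By (3.1), they satisfy $\omega_T\le C\delta$.

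For the remaining lags, Lemma A.2 gives $\mathbb E|E_T(\dot\phi_\theta1_{(R,\infty)})|\le C$. Integrating over $\theta$ and using Theorem 2.3 for the first part, we obtain

$$\mathbb E\Big\{1_{\Omega_T}\sup_{|\theta-\theta_0|<\delta^2}|E_T(\phi_\theta)|\Big\}\le C\delta .$$

Further, $\|c_\theta-c_{\theta_0}\|_2^2=\alpha^2\beta^{-1}(1-e^{-\beta|\theta-\theta_0|})$ and $|\hat c_\theta-\hat c_{\theta_0}|\le4\alpha/|\lambda|$. The integral in (3.2) is therefore at least $\kappa|\theta-\theta_0|-C/\Lambda$ for some $\kappa>0$. Since $1/\Lambda=O(1/T)$, the proof of Theorem 3.4 applies with $d=|\theta_T-\theta_0|^{1/2}$ and $\delta_T=T^{-1/2}$.

The right side of (3.4) is now at most $CT|\theta-\theta'|$. Le Cam's two-point argument gives the lower bound.

(b) We have $\partial\hat c_\theta/\partial\theta=-2\alpha\cos\lambda\theta+O((1+|\lambda|)^{-1})$. Consequently, the derivative of the integral in (3.2) is $O(\Lambda|\theta-\theta_0|)$, and $\|\dot\phi_{\theta_0}\|_2^2\sim\alpha^2\Lambda/\pi$.

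Since $q_2$ is bounded and integrable, (3.5) gives $A(\dot\phi_\theta)=O(\log\Lambda)$. By (3.5) and (A.4), $\mathbb E|E_T(\ddot\phi_\theta)|\le C\Lambda^{3/2}$. Differentiating (3.2), we find for any fixed $K$, uniformly in $|\theta-\theta_0|\le K/T$,

$$\sqrt{\frac T\Lambda}\,\frac{d}{d\theta}\mathcal L_w(c_\theta)=\frac{2\pi}{\hat p_2}E_T(\Lambda^{-1/2}\dot\phi_{\theta_0})+O_P\Big(\sqrt{\frac\Lambda T}+\frac{\log\Lambda}{\sqrt\Lambda}\Big).$$

For a Hawkes process, $m_2\ge p^2$. By Lemma A.4, the first term on the right is tight and all its limit laws are nondegenerate normal. The probability that the derivative vanishes somewhere in $|\theta-\theta_0|\le K/T$ therefore tends to zero. □

## Appendix

Let $t_1<t_2<\dots$ be the points of $N$ in $(0,T]$, and put $N_i=N((i-1,i])$, $d\bar N=dN-p\,dt$ and $dM=dN-r\,dt$. Constants $C$ do not depend on $T\ge1$ or on the index functions. For signed measures $\mu,\nu$, write

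$$[\mu,\nu](\phi)=\iint_{s<t}h_T(s)h_T(t)\phi(t-s)\,\mu(ds)\,\nu(dt).$$

We call a random functional *regular* if it has the form $\int\phi Y\,du$ with $\mathbb E\int Y^2v\,du\le CT$. By the Cauchy–Schwarz inequality, its supremum over $\mathcal F$ has second moment at most $CT\rho_v(\mathcal F)^2$.

By the definition of the intensity, $m_2(u)=\mathbb E\int_0^1r(s+u)\,dN(s)$ for $u>0$. Hence $m_2$ and $q_2$ are bounded under (A3).

We shall also use the following inequality. Let $\xi\ge0$ be a function on $(0,T]$, extended by zero, with supremum $\xi_i^*$ on $(i-1,i]$. Each interval of length one meets at most two of these cells. Therefore, for all real $u$,

$$\sum_j\xi(t_j+u)\le2\Big(\sum_{i=1}^{\lceil T\rceil}\xi_i^{*2}\Big)^{1/2}\Big(\sum_{i=1}^{\lceil T\rceil}N_i^2\Big)^{1/2}.\tag{A.1}$$

**Lemma A.1** *Assume (A1)–(A3).*

*(i) We have $\frac12H_2\sqrt T\,E_T(\phi)=[N,M](\phi)+\int\phi Y\,du$ with $\mathbb EY(u)^2\le C\{T+u^2q_2(u)^2\}$. The last term is regular.*

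*(ii) There is a random variable $Z$ with $\mathbb EZ\le CT$ such that, for all $\phi$ simultaneously,*

$$\int_0^T\Big(\sum_j\big|\phi(|t-t_j|)\big|\Big)^2r(t)\,dt\le Z\rho_v(\phi)^2 .$$

*(iii) $\mathbb EE_T(\phi)^2\le C\rho_v(\phi)^2$.*

Proof. Let $\Delta=\hat p_1-p$ and $H_T(u)=\int h_T(s)h_T(s+u)ds$. By (A2), $|H_T(u)-H_2T|\le Cu$. Expanding $d\hat N=d\bar N-\Delta\,dt$ gives

$$[\hat N,\hat N](\phi)=[\bar N,\bar N](\phi)+\int_0^T\phi Y_1\,du,\tag{A.2}$$

$$Y_1(u)=\Delta^2H_T(u)-\Delta\int h_T(s)\{h_T(s+u)+h_T(s-u)\}\,d\bar N(s).$$

By (A1), each moment of $T^{-1/2}\int b\,d\bar N$ is bounded uniformly over $|b|\le1_{[0,T]}$. Thus $\mathbb EY_1(u)^4\le C$.

Next, $[\bar N,\bar N](\phi)=[N,M](\phi)+\int\phi Y_2\,du$ with

$$Y_2(u)=\int h_T(s)h_T(s+u)\{r(s+u)-p\}\,d\bar N(s)-p\int h_T(t-u)h_T(t)\,dM(t).$$

Here $\mathbb EY_2=H_Tq_2$, and $\operatorname{var}Y_2(u)\le CT$ by (2.1). Hence $Y=Y_1+Y_2-H_2Tq_2$ satisfies the bound in (i). Regularity follows from $uv(u)\le1$ and $\int uq_2^2\,du<\infty$.

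For (ii), let $B(t)=\sum_jv(|t-t_j|)$, with $v(0)=\sup v$. Since $v$ is monotone and integrable, Minkowski's inequality shows that

$$\sup_{i,T}\ \mathbb E\sup_{i-1<t\le i}\{r(t)+B(t)\}^q<\infty\qquad\text{for all }q\geq1.\tag{A.3}$$

By the Cauchy–Schwarz inequality, the integrand in (ii) is at most $B(t)r(t)\sum_j(\phi^2/v)(|t-t_j|)$. We substitute $t=t_j+u$ and apply (A.1) with $\xi=Br$.

Part (iii) follows from (i), (ii) and the martingale isometry. □

**Lemma A.2** *Under (A1)–(A3), $\mathbb EE_T(\phi)^4\le C(\|\phi\|_2+\|\phi\|_\infty)^4$.*

Proof. Let $\|\phi\|_2+\|\phi\|_\infty=1$. The integral of $|\phi|$ over any interval of length $T$ is at most $\sqrt T$. So the last term of (A.2) has fourth moment $O(T^2)$. The mean of $[\bar N,\bar N](\phi)$ differs from $H_2T\int\phi q_2$ by $O(1)$. It remains to show that its $k$-th cumulant is $O(T^{k/2})$ for $k=2,3,4$.

This cumulant is a sum over the indecomposable partitions of a $k\times2$ table into $m$ blocks of size at least two. In each block, choose one variable $x_i\in[0,T]$ and fix the differences of the others from it. These differences are integrated against finite measures. We are left with an integral over $[0,T]^m$ of $k$ factors $|\phi(x_i-x_j+z)|$, one for each edge of a connected multigraph on $m$ vertices.

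If $m<k$, we integrate along a spanning tree and bound the other factors by one. This gives $T^{1+(m-1)/2}\le T^{k/2}$. If $m=k$, the graph is a cycle. We remove one vertex by the Cauchy–Schwarz inequality, and the remaining path gives $T^{k/2}$. □

Combining Lemma A.2 with Lemma A.1(iii) for uniform $v$, we obtain for each $R>0$

$$\mathbb EE_T(\phi)^2\le C_R(\|\phi\|_2+\|\phi1_{(R,\infty)}\|_\infty)^2.\tag{A.4}$$

The next lemma uses the following decomposition theorem [Bednorz and Martynek (2022); Talagrand (2021), Theorem 6.8.3]. Let $\mathcal G$ be a finite class of centred functions in $\mathcal L^2(P_v)$, and let $S=\mathbb E\sup_{\mathcal G}|\sum_{i\le n}g(U_i)|$. Then $\mathcal G\subset\mathcal G_1+\mathcal G_2$, where $0\in\mathcal G_1$ and

$$\sqrt n\,\gamma_2(\mathcal G_1,\mathcal L^2(P_v))+\gamma_1(\mathcal G_1,\mathcal L^\infty)+\mathbb E\sup_{g\in\mathcal G_2}\sum_{i\le n}|g(U_i)|\le CS.\tag{A.5}$$

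Here $\gamma_1,\gamma_2$ are the generic chaining functionals and $C$ is universal.

**Lemma A.3** *Let $W_j$, $j\geq1$, be predictable processes which vanish unless $t_j<t\le T$. Suppose that, for a constant $b$, an integer $n\ge1$ and all $t,u>0$,*

$$\sum_j|W_j(t)|\,v(t-t_j)\le b,\qquad\sum_j|W_j(t_j+u)|\,r(t_j+u)\le bn.$$

*Then*

$$\mathbb E\sup_{\phi\in\mathcal F}\Big|\int\sum_jW_j(t)\phi(t-t_j)\,dM(t)\Big|\le Cb\sqrt n\,R_n(\mathcal F).$$

Proof. We may take $b=1$ and $\mathcal F$ finite. Write $X(g)$ for the integral with $\phi=vg$, and put $S_n=\sqrt nR_n(\mathcal F)$. Define measures on the lag axis by

$$\Gamma_t=\sum_j|W_j(t)|\,v(t-t_j)\,\delta_{t-t_j},\qquad\Gamma=\int_0^T\Gamma_t\,r(t)\,dt .$$

The hypotheses say that $\Gamma_t$ has mass at most one and that $\Gamma\le nP_v$. The integrand of $X(g)$ is bounded by $\Gamma_t|g|$. Hence the martingale has jumps at most $\|g\|_\infty$ and predictable variation at most $\Gamma g^2\le nP_vg^2$.

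In particular, $\mathbb E|X(1)|\le\sqrt n$. By Jensen's inequality, $\sqrt n\sup_{\mathcal F}|P_v(\phi/v)|\le CS_n$. We may therefore centre the functions $\phi/v$. By symmetrization, (A.5) holds for the centred class with $S\le2S_n$.

Bernstein's inequality for martingales [van de Geer (1995)] gives

$$\mathbb P\{|X(g)|>x\}\le2\exp\Big(-\frac{x^2}{2nP_vg^2+2x\|g\|_\infty}\Big).$$

By chaining with two distances [Talagrand (2021), Theorem 4.5.13], $\mathbb E\sup_{\mathcal G_1}|X|$ is bounded by a multiple of the first two terms in (A.5).

For $g\in\mathcal G_2$, we use

$$|X(g)|\le\int\Gamma_t|g|\,dN(t)+nP_v|g|.$$

The supremum of the last term is at most $CS_n$ by (A.5). To treat the first, we mark each point $t$ of $N$ with a lag drawn from $\Gamma_t$, using independent randomization, and leave it unmarked with the remaining probability. Let $\Xi$ be the counting measure of the marks. The first term is the conditional expectation of $\Xi|g|$ given $\mathcal A_T$. By Jensen's inequality, it suffices to bound $\mathbb E\sup_{\mathcal G_2}\Xi|g|$.

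The marked process has compensator $\Gamma_t(du)r(t)dt$. For $f\ge0$, the corresponding exponential martingale is bounded by $e^n$, so

$$\mathbb E\exp\{-\Xi f+\Gamma(1-e^{-f})\}=1.$$

Conditionally on all variables so far, let $\Xi'$ be a Poisson process with mean measure $nP_v-\Gamma$. The last identity gives

$$\mathbb E\exp\{-(\Xi+\Xi')f\}=\exp\{-nP_v(1-e^{-f})\}.$$

Thus $\Xi+\Xi'$ is an independent sample from $P_v$ whose size is Poisson with mean $n$. Splitting it into groups of $n$, we see that $\mathbb E\sup_{\mathcal G_2}\Xi|g|$ is at most twice the third term in (A.5). □

Proof of Theorem 2.3. By Lemma A.1(i), it suffices to treat $[N,M]$. Define the predictable process and sets

$$L(t)=1+r(t)+\sum_{t_j<t}v(t-t_j),\qquad D_k=\{t\in(0,T]\mid2^k\le L(t)<2^{k+1}\},\quad k\ge0.$$

Let $\nu_k$ be the right side of (A.1) for $\xi=1_{D_k}$. It bounds the number of $j$ with $t_j+u\in D_k$, simultaneously for all $u$. By (A.3), $\mathbb E\nu_k\le C_qT2^{-qk}$ for every $q$. Put $d=2/(1/2-\zeta)$. For sufficiently large $K$, the event

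$$\Omega_T=\{\nu_k\le KT2^{-dk}\text{ for all }k\}$$

has probability at least $1-\eta$.

Let $n_k=\lfloor KT2^{-dk}\rfloor$ and

$$W_j^{(k)}(t)=h_T(t_j)h_T(t)\,1\{t_j<t,\ t\in D_k\}\,1\big\{\#\{i\le j\mid t_i+t-t_j\in D_k\}\le n_k\big\}.$$

These processes are predictable, because $t_i+t-t_j\le t$ and the delays $t_j-t_i$ are known at time $t_j$. For each $u$, at most $n_k$ of the numbers $W_j^{(k)}(t_j+u)$ are nonzero. Hence the processes vanish if $n_k=0$, and otherwise Lemma A.3 applies with $b=2^{k+1}\|h\|_\infty^2$ and $n=n_k$.

On $\Omega_T$, the last indicator always equals one, so the resulting integrals add up to $[N,M]$. With $S_n=\sqrt nR_n(\mathcal F)$ and $S_0=0$, we obtain

$$\mathbb E\{1_{\Omega_T}\|[N,M]\|_{\mathcal F}\}\le C\sum_k2^kS_{n_k}.$$

For $n\le T$, we have $S_n\le\sqrt T(n/T)^{1/2-\zeta}\omega_T(\mathcal F)$. Since $S_n$ is nondecreasing and subadditive, this extends to $n\le KT$ with an extra factor $2K+1$. Thus $S_{n_k}\le C4^{-k}\sqrt T\omega_T(\mathcal F)$, and summation over $k$ proves the theorem. □

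Proof of Theorem 2.4. We may take $\mathcal F$ finite. Put

$$\sigma=\rho_v(\mathcal F),\qquad Q(x)=\mathbb P\{\|E_T\|_{\mathcal F}>x\}+\sigma^2/x^2 .$$

Call a random functional $X$ *dominated* if $\mathbb P\{\|X\|_{\mathcal F}>Cx\sqrt T\}\le CQ(x)$ for all $x>0$. The constants must also be independent of the sets $D$ and $S$ below. Regular functionals are dominated, and so is the sum of two dominated functionals. By Lemma A.1(i), $[N,M]$ is dominated.

*Step 1: a Poisson process inside $N$.* Let $D\subset(0,T]$ be a deterministic Borel set. Retain each point $t$ of $N$ with probability $r_01_D(t)/r(t)$, and include these decisions in the filtration. The retained points have intensity $r_01_D$. By Watanabe's theorem they form a Poisson process $\Pi$ [Brémaud (1981), Chapter II]. Put $d\bar\Pi=d\Pi-r_01_Ddt$ and $M'=M-\bar\Pi$. We claim that $[\bar\Pi,\bar\Pi]$ is dominated.

First, $M'$ remains a martingale for the filtration $\mathcal A_t\vee\sigma(\Pi)$. Indeed, a bounded functional $\xi$ of the restriction of $\Pi$ to $(s,T]$ is a constant plus a stochastic integral over $(s,T]$ with respect to $\bar\Pi$ [Brémaud (1981), Chapter III]. Since $\bar\Pi$ and $M'$ have no common jumps, they are orthogonal. Hence $\mathbb E\{1_F\,\xi\,M'((s,t])\}=0$ for $F\in\mathcal A_s$.

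From $dN=d\bar\Pi+dM'+r\,ds$ we obtain

$$[\bar\Pi,\bar\Pi]=[N,M]-[r\,ds,\bar\Pi]-[N,M']-[M',\bar\Pi].\tag{A.6}$$

The second term on the right is regular, with $Y(u)=\int h_T(t-u)h_T(t)r(t-u)\,d\bar\Pi(t)$.

Choose $\phi^*\in\mathcal F$, as a function of $\Pi$, to maximize $|[\bar\Pi,\bar\Pi](\phi)|$. At $\phi^*$, the last two terms of (A.6) are integrals with respect to $M'$ whose integrands are predictable for the enlarged filtration. Both integrands are bounded by $C\sum_j|\phi^*(|t-t_j|)|+C\sigma$. By Lemma A.1(ii), both terms have second moment at most $CT\sigma^2$. Evaluating (A.6) at $\phi^*$ proves the claim.

*Step 2: removal of the interactions between blocks.* By (A2), $|h|\ge h_0>0$ on some interval. Choose as many disjoint intervals $B_1,\dots,B_m$ of length $2R$ as fit into its dilation by $T$. Let $\Pi_i$ be independent Poisson processes of rate $r_0$ on $B_i$, numbered from left to right, and put $J_{ij}=[\bar\Pi_i,\bar\Pi_j]$. By Step 1,

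$$X_S=\sum_{i,j\in S,\ i\le j}J_{ij}$$

is dominated for every $S\subset\{1,\dots,m\}$.

Let $S'$ be a uniformly chosen subset of $S$, and let $\mathbb E'$ and $\mathbb P'$ refer to this choice. Then

$$\sum_{i\in S}J_{ii}=4\,\mathbb E'X_{S'}-X_S.$$

We argue as in de la Peña and Montgomery-Smith (1995). Given the $\Pi_i$, evaluate $X_{S'}$ at a maximizer of $|\mathbb E'X_{S'}|$. The result is a polynomial $\xi$ of degree two in independent signs. Bonami's inequality $\mathbb E'\xi^4\le81(\mathbb E'\xi^2)^2$ and the Paley–Zygmund inequality give $\mathbb P'\{|\xi|\ge|\mathbb E'\xi|/2\}\ge1/144$.

Hence $\mathbb E'X_{S'}$ is dominated, and so is $\sum_{i\in S}J_{ii}$. Taking $S=\{i\mid\varepsilon_i=1\}$ and its complement, we find that $\sum_i\varepsilon_iJ_{ii}$ is dominated.

*Step 3: extraction of independent lags.* Call $B_i$ *good* if $\Pi_i$ consists of exactly two points $s_i<s_i+V_i$, with $s_i$ in the left half of $B_i$ and $V_i\le R$. Given the set of good blocks, their lags $V_i$ are independent and uniform on $(0,R]$. On a good block,

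$$J_{ii}(\phi)=h_T(s_i)h_T(s_i+V_i)\phi(V_i)+\int\phi\,y_i\,du,\qquad|y_i|\le C.$$

Multiply $J_{ii}$ by $h_0^2/\{h_T(s_i)h_T(s_i+V_i)\}$ on the first $n$ good blocks, and by zero elsewhere. These factors lie in $[-1,1]$. By the contraction principle, the tail probabilities of $\|\sum_i\varepsilon_iJ_{ii}\|_{\mathcal F}$ increase at most by a factor two [Ledoux and Talagrand (1991), Theorem 4.4]. Because of the random signs, the terms containing the $y_i$ add up to a regular functional. Thus the sum of $\varepsilon_i\phi(V_i)$ over the selected blocks is dominated.

If $T=\tau n$ with $\tau$ large enough, there are at least $n$ good blocks with probability at least $1/2$. Conditioning on this event proves the theorem. □

The last lemma treats index functions that concentrate at a single lag. Put $\Psi(x)=e^{ix}-1-ix$.

**Lemma A.4** *Assume (A1)–(A3). Let $\Lambda\to\infty$, $\Lambda=O(T)$, $u_0\ge0$ and $|\phi_T(u)|\le C\sqrt\Lambda/(1+\Lambda|u-u_0|)$. Then $\mathbb E\exp\{iE_T(\phi_T)\}-\exp(z_T)\to0$, where*

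$$z_T=T\int_0^1\!\!\int_0^\infty\Psi\Big(\frac{2h(y)^2\phi_T(u)}{H_2\sqrt T}\Big)m_2(u)\,du\,dy.$$

*If $\Lambda=o(T)$, then $z_T=-2H_4H_2^{-2}\int\phi_T^2m_2\,du+o(1)$.*

Proof. Since $|\Psi(x)|\le x^2/2$, the numbers $z_T$ are bounded. The last assertion follows from Taylor's formula.

Deleting the part of $\phi_T$ with $|u-u_0|>K/\Lambda$ changes $z_T$ by $O(1/K)$. By (A.4), it changes $E_T(\phi_T)$ by a variable with second moment $O(1/K+1/\Lambda)$. We may thus assume that $\phi_T$ vanishes there. Then $\|\phi_T\|_1\to0$, and Lemma A.1(i) gives

$$E_T(\phi_T)=\int\Phi\,dM+o_P(1),\qquad\Phi=\sum_j\Phi_j,\quad\Phi_j(t)=\frac{2h_T(t_j)h_T(t)\phi_T(t-t_j)}{H_2\sqrt T}1\{t_j<t\}.$$

We show that $\int\Psi(\Phi)r\,dt=z_T+o_P(1)$.

Let $\nu(t)$ count the points $s<t$ of $N$ with $|t-s-u_0|\le K/\Lambda$. Then

$$\Big|\Psi(\Phi)-\sum_j\Psi(\Phi_j)\Big|\le C\frac\Lambda T\,\nu(\nu-1).$$

Integrate this bound against $r\,dt$ over $(0,T]$. By stationarity, the expectation is at most $C\,\mathbb E\{\nu^*\sup_{[0,1]}r\}$, where $\nu^*$ counts the pairs of distinct points in $[-u_0-1,1]$ at distance at most $2K/\Lambda$. It tends to zero by dominated convergence.

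Next,

$$\sum_j\int\Psi(\Phi_j)\,r\,dt=\iint b_u(s)\,r(s+u)\,dN(s)\,du,\qquad b_u(s)=\Psi\Big(\frac{2h_T(s)h_T(s+u)\phi_T(u)}{H_2\sqrt T}\Big).$$

Here $|b_u|\le C\Lambda/T$, and $u$ ranges over an interval of length $O(1/\Lambda)$. By (A2), the mean of this expression is $z_T+O(1/T)$. From (2.1), (A1) and $(r-p)dt=d\bar N-dM$, the inner integral has standard deviation $O(\Lambda/\sqrt T)$. The whole expression therefore has standard deviation $O(T^{-1/2})$.

Finally, $\exp\{i\int_0^t\Phi\,dM-\int_0^t\Psi(\Phi)r\,ds\}$ is a local martingale whose modulus is continuous and nondecreasing. Stop it when the modulus reaches $\exp(1+\sup_T|z_T|)$. The stopped process is bounded and has mean one, and the probability of stopping by time $T$ tends to zero. This proves the lemma. □

## References

Bednorz, W. and Martynek, R. (2022), The suprema of infinitely divisible processes, *Ann. Probab.* **50**, 397–417.

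Brémaud, P. (1981), *Point Processes and Queues: Martingale Dynamics*, Springer, New York.

Brillinger, D.R. (1981), *Time Series: Data Analysis and Theory*, McGraw-Hill, New York.

Dahlhaus, R. (1988), Empirical spectral processes and their applications to time series analysis, *Stoch. Proc. Appl.* **30**, 69–83.

de la Peña, V.H. and Montgomery-Smith, S.J. (1995), Decoupling inequalities for the tail probabilities of multivariate U-statistics, *Ann. Probab.* **23**, 806–816.

Eichler, M. (1995), Empirical spectral processes and their applications to stationary point processes, *Ann. Appl. Probab.* **5**, 1161–1176.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2021), Smoothed analysis with adaptive adversaries, arXiv:2102.08446.

Hawkes, A.G. and Adamopoulos, L. (1973), Cluster models for earthquakes – regional comparisons, *Bull. Inst. Internat. Statist.* **45**, 454–461.

Hawkes, A.G. and Oakes, D. (1974), A cluster process representation of a self-exciting process, *J. Appl. Probab.* **11**, 493–503.

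Kallenberg, O. (1990), Random time change and an integral representation for marked stopping times, *Probab. Th. Rel. Fields* **86**, 167–202.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer, Berlin.

Nishiyama, Y. (2000), Weak convergence of some classes of martingales with jumps, *Ann. Probab.* **28**, 685–712.

Reynaud-Bouret, P. and Schbath, S. (2010), Adaptive estimation for Hawkes processes; application to genome analysis, *Ann. Statist.* **38**, 2781–2822.

Talagrand, M. (2021), *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed., Springer, Cham.

Tang, Y., Kresin, C., Baeumer, B. and Wang, T. (2026), Spectral analysis of multivariate stationary Hawkes processes, arXiv:2604.10376.

Tuan, P.D. (1981), Estimation of the spectral parameters of a stationary point process, *Ann. Statist.* **9**, 615–627.

van de Geer, S. (1995), Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, *Ann. Statist.* **23**, 1779–1801.

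van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer, New York.

Yang, J. and Guan, Y. (2024), Fourier analysis of spatial point processes, arXiv:2401.06403.

Yang, Y. and Barron, A. (1999), Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* **27**, 1564–1599.
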